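\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\X}{\mathcal X}
\newcommand{\A}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\newcommand{\fR}{\mathfrak R}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\MI}{\operatorname{MI}}
\newcommand{\unif}{\operatorname{Unif}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\bx}{{\boldsymbol x}}
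\newcommand{\by}{{\boldsymbol y}}
\newcommand{\bu}{{\boldsymbol u}}
\newcommand{\bv}{{\boldsymbol v}}
\newcommand{\bw}{{\boldsymbol w}}
\newcommand{\bg}{{\boldsymbol g}}
\newcommand{\bs}{{\boldsymbol s}}
\newcommand{\be}{{\boldsymbol e}}
\newcommand{\bl}{{\boldsymbol\ell}}
\newcommand{\bth}{{\boldsymbol\theta}}
\newcommand{\bsig}{{\boldsymbol\sigma}}

\title{Two-Point Bandit Convex Optimization: The Price of an Unknown Path Variation against Adaptive Adversaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parameter-free algorithms for bandit convex optimization with two-point feedback bound the dynamic regret for all path variations $P$ at once. We determine what this costs against adaptive adversaries, up to universal constants. The domain is the simplex ($p=1$) or the unit $\ell_p$-ball with $1\le p\le2$, and the losses are $1$-Lipschitz in the $\ell_p$-norm. If $P$ is known, regret $\cO(\sqrt{dT(1+P)})$ is attainable. If it is only known that $P\le\bar P$, where $16\le\bar P\le T/d^3$, the best multiplier of $\sqrt{dT(1+P)}$ is
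\[
\Theta\Big(\sqrt{\min\{1/(p-1),\ \log d,\ \log\log\bar P\}}\Big).
\]
In particular, once $T\ge d^3e^d$, no parameter-free algorithm removes the factor $\sqrt{\log d}$ from the cross-polytope bound of \citet{he2025}. The result follows from a description of all trade-offs in this range of $P$. Every algorithm induces a prior over the dyadic scales of $P$ and pays at each scale for the logarithm of its inverse weight, up to a cap set by the geometry. Every prior is matched by an algorithm whose queries stay in the domain. For oblivious adversaries and $p=1$, we prove the corresponding lower bound for the regret on a single interval.
\end{abstract}

\section{Introduction}
We consider Bandit Convex Optimization (BCO) with two-point feedback \citep{agarwal2010} in a changing environment. In round $t$, an adversary fixes a convex, $G$-Lipschitz loss $f_t$ on a set $\X\subseteq\R^d$. The learner picks two points $\bx^{t,+},\bx^{t,-}\in\X$ simultaneously and sees the two function values. Its \emph{dynamic regret} \citep{zinkevich2003} against comparators $\bu^1,\ldots,\bu^T\in\X$ is
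\[
\sum_{t=1}^T\left(\frac{f_t(\bx^{t,+})+f_t(\bx^{t,-})}{2}-f_t(\bu^t)\right).
\]
Guarantees depend on the path variation $\cP_{T,p}\triangleq\sum_{t<T}\|\bu^{t+1}-\bu^t\|_p$. An algorithm is \emph{parameter-free} if it is not told this quantity. We ask how much is lost by not knowing it.

In Euclidean space nothing is lost beyond a constant. With full information, \citet{zhang2018} obtained the optimal rate by aggregating a grid of step sizes. \citet{zhao2021} carried this method to two-point feedback. \citet{he2025} sharpened it to the optimal $\cO(G\sqrt{dT(1+\cP_{T,2})})$, which extends the static rate of \citet{duchi2015} and \citet{shamir2017}. In other geometries, the bounds of \citet{he2025} have an extra factor. It is $1/\sqrt{p-1}$ on the $\ell_p$-ball, $\sqrt{\log d}$ on the cross-polytope, and $\sqrt{\log d\log T}$ on the simplex, where their queries may also leave the domain. Existing lower bounds do not account for these factors. \citet{he2025} proved $\Omega(G\sqrt{dT(1+\cP_{T,1})/\log d})$ on the simplex and asked for the gap to be closed. \citet{janz2025} proved the static bound $\Omega(G\sqrt{dT})$ on every $\ell_p$-ball.

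A cost of adaptation is known under \emph{one-point} feedback. For multi-armed bandits, \citet{marinov2021} showed that an adaptive adversary rules out optimal regret for all numbers of switches at once. Against oblivious adversaries, \citet{zhang2026} achieved it up to logarithmic factors. For regret on intervals, \citet{daniely2015} proved a nearly linear lower bound. Both lower bounds use the fact that exploration incurs loss. A second query removes that obstacle \citep{avner2012,lu2024}. Moreover, in the algorithm of \citet{he2025} one gradient estimate serves all step sizes, and aggregation costs only a constant factor. One might therefore expect parameter-freeness to be free in every geometry.

We show that it is not. Exploration incurs no loss, but the learner must still decide how quickly to move it between coordinates, and no choice suits all time scales. Let $\fR(\A,P)$ be the largest expected dynamic regret of an algorithm $\A$ over adaptive adversaries and over comparator sequences with $\cP_{T,p}\le P$. The comparators are fixed before the game. The upper bounds of \citet{he2025} hold in this model, since their proofs condition on the past in each round. Put $K\triangleq\lfloor\log_2T\rfloor$, and call $\pi_0,\ldots,\pi_{K-1}\ge0$ a \emph{prior} if $\sum_k\pi_k\le1$. With $p^*=p/(p-1)$, define
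\begin{equation}\label{eq.lambda}
L\triangleq\min\{p^*,\log d\},\qquad \lambda(\pi_k)\triangleq\min\{L,\log(e/\pi_k)\}\in[1,L].
\end{equation}
Our two main theorems concern the simplex and the $\ell_p$-balls with $1\le p\le2$, for losses that are Lipschitz in the $\ell_p$-norm.
\begin{itemize}
\item Every algorithm has a prior such that $\fR(\A,2^{k+1})=\Omega(G\sqrt{dT2^k\lambda(\pi_k)})$ for all $k$ with $2^k\le T/d^3$ (Theorem \ref{thm.lower}). For $p=1$ this holds for all $k<K$, after capping the bound at $GT$.
\item Every prior has an algorithm such that $\fR(\A,2^{k+1})=\cO(G\sqrt{dT2^k\lambda(\pi_k)})$ for all $k<K$ (Theorem \ref{thm.upper}).
\end{itemize}
Below the cap $L$, the overheads $\lambda(\pi_k)$ thus behave like codeword lengths subject to Kraft's inequality. Any one scale can be served without a logarithmic factor, but many scales cannot be served that way together. Table \ref{table.summary} lists the consequences. Section \ref{sec.oblivious} gives a lower bound for interval regret that needs only an oblivious adversary.

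\begin{table}[h]
\centering
\begin{tabular}{@{}lccc@{}}
\toprule
Setup & \citet{he2025} & Known $P$ & Unknown $P\le\bar P$\\
 & (unknown $P$) & Corollary \ref{cor.two} & Corollary \ref{cor.price}\\ \midrule
Euclidean ball & $\cO(1)$ & $\cO(1)$ & $\Theta(1)$\\[2pt]
$\ell_p$-ball, $1<p<2$ & $\cO(\sqrt{p^*})$ & $\cO(1)$ & $\Theta\big(\sqrt{\min\{p^*,\log d,\log\log\bar P\}}\big)$\\[2pt]
Cross-polytope & $\cO(\sqrt{\log d})$ & $\cO(1)$ & $\Theta\big(\sqrt{\min\{\log d,\log\log\bar P\}}\big)$\\[2pt]
Simplex & $\cO(\sqrt{\log d\log T})$ & $\cO(1)$ & $\Theta\big(\sqrt{\min\{\log d,\log\log\bar P\}}\big)$\\ \bottomrule
\end{tabular}
\caption{Multipliers of $G\sqrt{dT(1+P)}$ against adaptive adversaries, for $16\le\bar P\le T/d^3$.}
\label{table.summary}
\end{table}

\paragraph{Notation.} Vectors are bold, $\be_i$ is the $i$th basis vector, and $\circ$ is the coordinatewise product. We write $\mathbb B_p^d$ for the unit $\ell_p$-ball and $\Delta_d$ for the probability simplex. Logarithms are natural unless a base is shown, and we use $1/0=\infty$ and $1/\infty=0$. The symbols $\KL$ and $\MI$ denote relative entropy and mutual information. The Bregman divergence of $\psi$ is $B_\psi(\bx;\by)\triangleq\psi(\bx)-\psi(\by)-\inner{\nabla\psi(\by)}{\bx-\by}$. All constants in $\cO$, $\Omega$ and $\Theta$ are universal. In particular, they do not depend on $p$.

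\section{Building Block: The Prior of an Algorithm}\label{sec.prior}
The following assumptions are in force throughout. Algorithms may be randomized and may know $\X$, $p$, $G$ and $T$.

\begin{assumption}[Geometry]\label{ass.geometry}
We have $d\ge3$ and $T\ge2$. Either $\X=\mathbb B_p^d$ with $p\in[1,2]$, or $\X=\Delta_d$ with $p=1$. Each $f_t$ is convex and $G$-Lipschitz on $\X$ with respect to $\|\cdot\|_p$.
\end{assumption}

\begin{assumption}[Adaptive Adversary]\label{ass.adversary}
The adversary chooses $f_t$, possibly at random, from the queries and losses of rounds $1,\ldots,t-1$. It sees neither the current queries nor the learner's random seed. The comparator sequence is deterministic.
\end{assumption}

In this section we fix an algorithm $\A$, run it on pure noise, and read off a prior from its behavior.

\paragraph{Exploration.} All our hard instances use linear losses
\begin{equation}\label{eq.loss}
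f_t(\bx)=Gd^{-1/p^*}\inner{\bl^t}{\bx},\qquad \bl^t\in[-1,1]^d,
\end{equation}
which are $G$-Lipschitz by H\"older's inequality. Let $\Pi^t$ be the orthogonal projector onto the span of $\bx^{t,+}$ and $\bx^{t,-}$. Seeing the two values is equivalent to seeing $Y^t\triangleq\Pi^t\bl^t$. The learner's \emph{view} after round $t$ is $\cH_t\triangleq(\xi,Y^1,\ldots,Y^t)$, where $\xi$ is its random seed. The queries of round $t$ are functions of $\cH_{t-1}$. We measure the exploration of coordinate $i$ by
\[
q_i^t\triangleq\Pi^t_{ii}\in[0,1],\qquad\text{so that}\qquad\sum_{i=1}^dq_i^t\le2.
\]
Like \citet{janz2025}, we draw the noise from the biweight density $\nu(z)=\frac{15}{16}(1-z^2)^2$ on $[-1,1]$. It has mean $0$ and variance $1/7$. Let $\PP_0$ be the law of the view when the vectors $\bl^t$ are independent with law $\nu^{\otimes d}$. The first lemma shows that $q_i^t$ bounds what one round reveals about coordinate $i$.

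\begin{lemma}\label{lem.projection}
Let $\Pi$ be an orthogonal projector, $\bl\sim\nu^{\otimes d}$, and $\hat\bl\triangleq\E[\bl\mid\Pi\bl]$. Then $\E[\hat\ell_i^2]\le\Pi_{ii}$ for every $i$.
\end{lemma}
\begin{proof}
Write $q=\Pi_{ii}$. If $q\ge1/2$, then $\E[\hat\ell_i^2]\le1/7\le q$. Otherwise let $\bw=(\Pi\be_i-q\be_i)/(1-q)$. This vector satisfies
\[
w_i=0,\qquad\Pi\bw=\Pi\be_i,\qquad\|\bw\|_2^2=\frac q{1-q}\le2q.
\]
Let $\tau(z)=(1-z^2)/6$ and $S(z)=4z/(1-z^2)$. Direct calculation gives $(\tau\nu)'=-z\nu$, $\nu'=-S\nu$, $\int S\nu=0$ and $\int S^2\nu=10$. Take a smooth, compactly supported $H$ and set $F(\bl)=H(\Pi\bl)$. Since $\Pi\bw=\Pi\be_i$, we have $\partial_iF=\sum_{j\ne i}w_j\partial_jF$. We integrate by parts twice, using $\nu(\pm1)=0$:
\[
\E[\ell_iF]=\E[\tau(\ell_i)\partial_iF]=\sum_{j\ne i}w_j\E[\tau(\ell_i)\partial_jF]=\E\Big[\tau(\ell_i)F\sum_{j\ne i}w_jS(\ell_j)\Big].
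\]
By Cauchy--Schwarz, $\E[\hat\ell_iF]=\E[\ell_iF]\le\frac16\sqrt{20q\,\E[F^2]}\le\sqrt{q\,\E[F^2]}$. Such functions $F$ are dense among the square-integrable functions of $\Pi\bl$. Letting $F$ tend to $\hat\ell_i$ proves the claim.
\end{proof}

\paragraph{Bursts.} Define
\begin{equation}\label{eq.groups}
m\triangleq\min\{d,\lceil e^{p^*}\rceil\},\qquad r\triangleq\lfloor d/m\rfloor,\qquad D\triangleq rm,
\end{equation}
and split the first $D$ coordinates into $r$ \emph{groups} of size $m$. Then $m\ge3$, $\log m\ge L$ and $D\ge d/2$. For $p=1$ there is one group, which contains all coordinates.

For $0\le k\le K$, let $\mathcal D_k$ be the partition of $\{1,\ldots,2^K\}$ into $2^k$ intervals of equal length. When $k<K$, we write $J_1$ and $J_2$ for the first and second half of $J\in\mathcal D_k$. The normalized exploration of coordinate $i\le D$ on an interval $J$ is
\begin{equation}\label{eq.Q}
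Q_i(J)\triangleq\frac D{2|J|}\sum_{t\in J}q_i^t,\qquad\text{so that}\qquad\frac1D\sum_{i\le D}Q_i(J)\le1.
\end{equation}
With $b\triangleq160^2$, a \emph{burst} is an event of the form
\[
\mathcal B_i(J)\triangleq\{Q_i(J_1)\le16,\ Q_i(J_2)\ge b\}.
\]
The next lemma shows that bursts cannot be frequent at many scales. It telescopes a potential over dyadic scales, an idea used in other online problems by \citet{drucker2013} and \citet{feige2017}.

\begin{lemma}\label{lem.prior}
There is a prior $\pi$, called the prior of $\A$, such that for every $k<K$,
\[
\frac1{2^kD}\sum_{J\in\mathcal D_k}\sum_{i\le D}\PP_0(\mathcal B_i(J))\le\frac{\pi_k}{30}.
\]
\end{lemma}
\begin{proof}
Set
\[
\Phi_k\triangleq\frac1{2^kD}\sum_{J\in\mathcal D_k}\sum_{i\le D}\E_0\sqrt{Q_i(J)},\qquad\pi_k\triangleq\Phi_k-\Phi_{k+1}.
\]
By \eqref{eq.Q} and Jensen's inequality, $\sum_k\pi_k\le\Phi_0\le1$. With $x=Q_i(J_1)$ and $y=Q_i(J_2)$, the number $\pi_k$ is the average over $J\in\mathcal D_k$ and $i\le D$ of the expectation of
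\[
\sqrt{\frac{x+y}2}-\frac{\sqrt x+\sqrt y}2.
\]
This quantity is nonnegative by concavity. On $\mathcal B_i(J)$ it is at least $(2^{-1/2}-2^{-1})\cdot160-2\ge30$.
\end{proof}

We will make one coordinate in each group favorable during $J_2$, until it has been explored too much. Fix $k<K$, and write $n\triangleq2^{K-k-1}$ and $\lambda\triangleq\lambda(\pi_k)$. For $J\in\mathcal D_k$, $t\in J_2$ and $i\le D$, let
\[
a_i^t\triangleq\mathbf 1\Big\{\sum_{t'\in J_2,\ t'<t}q_i^{t'}<\frac{2bn}D\Big\}.
\]
This indicator is a function of $\cH_{t-1}$ and is nonincreasing in $t\in J_2$. If it vanishes, then $Q_i(J_2)\ge b$. We take the signal strength to be
\begin{equation}\label{eq.eps}
\varepsilon\triangleq\frac1{2500}\min\left\{\frac1r,\sqrt{\frac{\lambda d}n}\right\}.
\end{equation}
Since $q_i^t\le1$, $D\ge d/2$ and $\lambda\ge1$, every realization satisfies
\begin{equation}\label{eq.budget}
2\varepsilon^2\sum_{t\in J_2}a_i^tq_i^t\le2\varepsilon^2\left(\frac{4bn}d+1\right)\le\frac{2(4b+1)}{2500^2}\lambda\le\frac\lambda{25}.
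\end{equation}
For $J\in\mathcal D_k$ and a group $C$, define
\[
\beta(J,C)\triangleq\frac1m\sum_{i\in C}\Big(\PP_0(Q_i(J_1)>16)+e^\lambda\,\PP_0(\mathcal B_i(J))\Big).
\]
Markov's inequality with \eqref{eq.Q}, Lemma \ref{lem.prior}, and the bound $e^\lambda\pi_k\le e$ give
\begin{equation}\label{eq.beta}
\frac1{2^kr}\sum_{J\in\mathcal D_k}\sum_C\beta(J,C)\le\frac1{16}+\frac e{30}\le0.16.
\end{equation}
Together with \eqref{eq.beta}, the next lemma says that $\lambda/25$ units of information are typically too few to trigger a burst on a hidden coordinate or to identify it.

\begin{lemma}\label{lem.hidden}
Fix $J\in\mathcal D_k$ and a group $C$. Let $\PP$ be a joint law of an index $I$ and the view with the following properties:
\begin{enumerate}
\item the pair $(I,\cH_{\max J_1})$ has law $\unif(C)\otimes\PP_0$;
\item the law of $(I,\cH_{\max J})$ has relative entropy at most $\lambda/25$ with respect to $\unif(C)\otimes\PP_0$.
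\end{enumerate}
Let $t\in J_2$, and let $\bv$ be a function of $\cH_{t-1}$ with $\bv\ge0$ and $\sum_{i\in C}v_i\le1$. Then
\[
\E\big[a_I^t(1-v_I)\big]\ge0.42-\beta(J,C).
\]
\end{lemma}
\begin{proof}
If $a_I^t=0$, then either $Q_I(J_1)>16$ or $\mathcal B_I(J)$ occurs. By the first property, the former event has probability $\frac1m\sum_{i\in C}\PP_0(Q_i(J_1)>16)$. For the latter, Lemma \ref{lem.dv} with $\kappa=\lambda\ge1$ gives
\[
\PP(\mathcal B_I(J))\le0.04+\frac{e^\lambda}m\sum_{i\in C}\PP_0(\mathcal B_i(J)).
\]
Hence $\PP(a_I^t=0)\le0.04+\beta(J,C)$. Under the product law, $v_I$ has mean at most $1/m$. Lemma \ref{lem.dv} with $\kappa=\log m\ge\lambda$ therefore gives
\[
\E[v_I]\le0.04+\frac{\log(2-1/m)}{\log m}\le0.54,
\]
because $(2-1/m)^2\le m$ for $m\ge3$. The claim follows from $a_I^t(1-v_I)\ge a_I^t-v_I$.
\end{proof}

\section{The Lower Bound}\label{sec.lower}
\subsection{Adversary design}
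We keep the scale $k$ and the parameters $n,\lambda,\varepsilon$ of Section \ref{sec.prior}. Withdrawing a favorable action once it has been explored is an idea of \citet{marinov2021}. A further difficulty here is that the prior describes the learner only on pure noise. Over many blocks, the learner could notice the planted signals and start to burst at scale $k$. We prevent this by subtracting the learner's posterior mean from the signal, much as the informed trader of \citet{kyle1985} hides in the order flow. The view then has \emph{exactly} the law $\PP_0$, however many blocks there are.

Let $\mathcal S$ be the set of vectors in $\{0,1\}^d$ that have a single one in each group and zeros elsewhere. Draw $\bth_J\sim\unif(\mathcal S)$ independently for each $J\in\mathcal D_k$, and let $I_{J,C}$ be the position of its one in group $C$. Set $\bu^t=r^{-1/p}\bth_J$ for $t\in J$, and keep $\bu^t$ constant after round $2^K$. These comparators lie in $\X$ and satisfy $\cP_{T,p}\le2^{k+1}$.

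Outside the second halves $J_2$, the adversary draws a fresh $\bl^t\sim\nu^{\otimes d}$. During $J_2$ it maintains weights $w^t$ on $\mathcal S$, which are uniform in the first round of $J_2$. It computes $\boldsymbol\rho^t\triangleq\sum_{\bth\in\mathcal S}w^t(\bth)\bth$ and the affine functions
\begin{equation}\label{eq.tilt}
h^t_\bth(\bl)\triangleq1-\varepsilon\sum_{i\le D}a_i^t(\theta_i-\rho_i^t)\ell_i.
\end{equation}
It draws $\bl^t$ with density $h^t_{\bth_J}$ relative to $\nu^{\otimes d}$, and updates
\begin{equation}\label{eq.bayes}
w^{t+1}(\bth)=w^t(\bth)\,h^t_\bth(\hat\bl^t).
\end{equation}
Here $\hat\bl^t$ is the conditional mean of $\bl\sim\nu^{\otimes d}$ given $\Pi^t\bl=Y^t$.

The construction is well defined by induction on $t$. If $w^t$ is a probability vector, then $\|\boldsymbol\rho^t\|_1=r$. So for every $\bth$ with $\|\bth\|_1\le r$, we have $h^t_\bth\ge1-2r\varepsilon\ge1/2$ on the cube, and $h^t_\bth$ integrates to one. Moreover,
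\begin{equation}\label{eq.mask}
\sum_{\bth\in\mathcal S}w^t(\bth)\,h^t_\bth\equiv1,
\end{equation}
so $w^{t+1}$ is again a probability vector. The density in round $t$ depends only on $\bth_J$ and on earlier queries and losses, as Assumption \ref{ass.adversary} requires.

\subsection{Regret analysis}
\begin{lemma}\label{lem.invisible}
In every round, the conditional law of $\bl^t$ given $\cH_{t-1}$ is $\nu^{\otimes d}$. Consequently, the view has law $\PP_0$ and the learner's expected loss is zero.
\end{lemma}
\begin{proof}
Only rounds $t\in J_2$ need an argument. We show by induction that $w^t$ is the conditional law of $\bth_J$ given $\cH_{t-1}$. This holds in the first round of $J_2$, because $\bth_J$ has not yet affected any loss. Suppose it holds in round $t$. Then \eqref{eq.mask} shows that $\bl^t$ has conditional law $\nu^{\otimes d}$. Given $\cH_{t-1}$ and $\bth_J=\bth$, the observation $Y^t$ has density $h^t_\bth(\hat\bl^t)$ relative to its law under pure noise, since $h^t_\bth$ is affine. Thus \eqref{eq.bayes} is Bayes' rule, with normalizing constant one by \eqref{eq.mask}.
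\end{proof}

\begin{lemma}\label{lem.information}
For every $J\in\mathcal D_k$ and every group $C$, the index $I=I_{J,C}$ satisfies the hypotheses of Lemma \ref{lem.hidden}.
\end{lemma}
\begin{proof}
Let $\bth'=\bth_J-\be_I$, which records the hidden indices of the other groups. The index $I$ is independent of $(\bth',\cH_{\max J_1})$. Together with Lemma \ref{lem.invisible}, this gives the first property. Lemma \ref{lem.invisible} also shows that the relative entropy in the second property equals $\MI(I;\cH_{\max J})$. By the chain rule,
\[
\MI(I;\cH_{\max J})\le\MI\big(I;(\bth',\cH_{\max J})\big)=\sum_{t\in J_2}\MI(I;Y^t\mid\bth',\cH_{t-1}).
\]
Each summand is at most the expected relative entropy between the law of $Y^t$ given $(\bth_J,\cH_{t-1})$ and any reference law that depends only on $(\bth',\cH_{t-1})$. We take the reference density $h^t_{\bth'}(\hat\bl^t)$, which is at least $1/2$. The true density is $h^t_{\bth'}(\hat\bl^t)-\varepsilon a_I^t\hat\ell_I^t$. Bounding relative entropy by the $\chi^2$-divergence and applying Lemma \ref{lem.projection}, we obtain
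\[
\MI(I;Y^t\mid\bth',\cH_{t-1})\le2\varepsilon^2\,\E[a_I^tq_I^t].
\]
By \eqref{eq.budget}, the sum over $t\in J_2$ is at most $\lambda/25$.
\end{proof}

\begin{theorem}\label{thm.lower}
Suppose Assumptions \ref{ass.geometry} and \ref{ass.adversary} hold, and let $r$ be as in \eqref{eq.groups}. There is a universal $c>0$ such that, for every algorithm $\A$, the prior $\pi$ of $\A$ satisfies
\[
\fR(\A,2^{k+1})\ge cG\min\left\{\frac Tr,\ \sqrt{dT\,2^k\lambda(\pi_k)}\right\}\qquad\text{for all }0\le k<K.
\]
We have $r=1$ when $p=1$. For every $p$, the minimum equals its second term when $2^k\le T/d^3$.
\end{theorem}
\begin{proof}
Use the adversary above. By Lemma \ref{lem.invisible}, the expected regret equals $-\sum_t\E[f_t(\bu^t)]$. Rounds outside the second halves contribute zero. For $t\in J_2$ and $i\le D$, the density \eqref{eq.tilt} gives
\[
\E[\ell_i^t\mid\bth_J,\cH_{t-1}]=-\frac\varepsilon7\,a_i^t(\theta_{J,i}-\rho_i^t).
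\]
The expected regret is therefore
\[
\frac{G\varepsilon}{7d^{1/p^*}r^{1/p}}\sum_{J\in\mathcal D_k}\sum_{t\in J_2}\sum_C\E\Big[a^t_{I_{J,C}}\big(1-\rho^t_{I_{J,C}}\big)\Big].
\]
The coordinates of $\boldsymbol\rho^t$ sum to one on each group. By Lemmas \ref{lem.hidden} and \ref{lem.information} and by \eqref{eq.beta}, the $2^{K-1}r$ summands have average at least $0.42-0.16>1/4$. Since $2^{K-1}\ge T/4$, the expected regret is at least
\[
\frac{G\varepsilon T}{112}\left(\frac rd\right)^{1/p^*}.
\]
The last factor is one if $p=1$. Otherwise $r/d\ge1/(2m)\ge1/(4e^{p^*})$ and $p^*\ge2$, so it is at least $1/(2e)$. Since $n\le T2^{-k}$, the choice \eqref{eq.eps} gives $2500\,\varepsilon T\ge\min\{T/r,\sqrt{dT2^k\lambda}\}$.

This proves the bound on average over $(\bth_J)_J$. These vectors are independent of the learner's seed, so some fixed realization achieves at least the average. For that realization the comparator sequence is deterministic. Finally, if $2^k\le T/d^3$, then $\sqrt{dT2^k\lambda}\le T\sqrt\lambda/d\le Tm/d\le T/r$.
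\end{proof}

\begin{remark}
The proof applies to arbitrary bounded queries in $\R^d$. It therefore also covers the model of \citet[Section 4]{he2025}, in which the learner may query outside the simplex.
\end{remark}

\section{Bandit Mirror Descent with a Prescribed Prior}\label{sec.upper}
\subsection{Algorithm design}
Now let $\pi$ be any prior, and write $\lambda_k\triangleq\lambda(\pi_k)$. We keep the architecture of \citet{zhao2021} and \citet{he2025}. There is one mirror descent learner per scale, all learners share one gradient estimate, and exponential weights combine them.

We make two changes. First, we stretch the $\ell_1$-sphere estimator of \citet{akhavan2022} along the coordinates that the base learners favor, and learner $k$ controls a share $\pi_k$ of the stretching. A related mixture of base learners guides exploration in \citet{lu2024}. Second, the regularizer of learner $k$ has less curvature where its share reduces the variance. For $p=1$ it interpolates between a shifted entropy and a shifted square-root potential. The latter potential is the one with which \citet{audibert2009} removed the logarithm from multi-armed bandit regret.

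For $x\in\R$, let $z(x)\triangleq1+d^{1/p}|x|$ and $W(x)\triangleq z(x)^{2-p}$. Define $\psi_k(\bx)\triangleq\sum_i\phi_k(x_i)$, where
\begin{equation}\label{eq.regularizer}
\phi_k''(x)=\frac{d^{2/p-1}}{W(x)\sqrt{1+\pi_kW(x)}},\qquad\phi_k(0)=\phi_k'(0)=0.
\end{equation}
For $\bx\in\X$, Minkowski's inequality and $W\le z$ give
\begin{equation}\label{eq.minkowski}
\frac1d\sum_iW(x_i)\le\Big(\frac1d\sum_iz(x_i)^p\Big)^{1/p}\le2.
\end{equation}
The parameters are
\[
\alpha=\frac1T,\qquad\mu=\frac\alpha{2d^2},\qquad\gamma=\frac1{G\sqrt{dT}},\qquad\eta_k=\gamma\sqrt{2^k\lambda_k}.
\]
To keep the queries feasible we use an affine map $M$. On the ball, $M(\by)=(1-\alpha)\by$. On the simplex,
\[
M(\by)=(1-\alpha)\by+\frac{1-(1-\alpha)\sum_jy_j}d\,(1,\ldots,1)^\top.
\]

\paragraph{Algorithm $\A_\pi$.} Start all base learners $\by^1_{(k)}$, $0\le k<K$, at a point of $\X$. Take initial weights $\omega_k^1$ proportional to $1/((k+1)(k+2))$ and summing to one. In round $t$:
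\begin{enumerate}
\item Set $\by^t=\sum_k\omega_k^t\by_{(k)}^t$ and $\sigma_i^t=\big(1+\sum_k\pi_kW(y^t_{(k),i})\big)^{1/2}$.
\item Draw a fresh $\bs^t\sim\unif(\partial\mathbb B_1^d)$ and play $\bx^{t,\pm}=M(\by^t\pm\mu\,\bsig^t\circ\bs^t)$.
\item Set $Z_t=\frac d{2\mu}\big(f_t(\bx^{t,+})-f_t(\bx^{t,-})\big)$ and $g_i^t=Z_t\sign(s_i^t)/\sigma_i^t$.
\item Update $\omega_k^{t+1}\propto\omega_k^t\exp(-\gamma\inner{\bg^t}{\by^t_{(k)}})$ and
\[
\by_{(k)}^{t+1}=\operatorname*{argmin}_{\by\in\X}\ \eta_k\inner{\bg^t}{\by}+B_{\psi_k}(\by;\by^t_{(k)}).
\]
\end{enumerate}

\subsection{Regret analysis}
Put $V_t\triangleq d^{1/p^*}|Z_t|$. Since $\sigma_i^t\ge1$, we have $\|\bg^t\|_{p^*}\le V_t$. We first show that the stretching changes the usual second-moment bound by only a constant.

\begin{lemma}\label{lem.estimator}
All queries of $\A_\pi$ lie in $\X$, and $\E[V_t^2]\le840G^2d$. The expected dynamic regret is at most $3G+\E\sum_t\inner{\bg^t}{\by^t-\bu^t}$.
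\end{lemma}
\begin{proof}
We have $\sigma_i^t\le\sqrt{2+d}\le d$. Hence any perturbation $\bv=\mu\,\bsig^t\circ\bs$ with $\bs\in\mathbb B_1^d$ satisfies $\|\bv\|_1\le\alpha/(2d)$. On the ball, $\|M(\by^t+\bv)\|_p\le(1-\alpha)(1+\alpha)\le1$. On the simplex, the coordinates of $M(\by^t+\bv)$ sum to one and are at least $\alpha/d-2\|\bv\|_1\ge0$. So the queries are feasible.

For the analysis, extend $f_t$ to $\R^d$ by $\bx\mapsto\min_{\bx'\in\X}(f_t(\bx')+G\|\bx-\bx'\|_p)$. This extension is convex and $G$-Lipschitz. The map $M$ is $2$-Lipschitz, so $F_t(\by)\triangleq f_t(M(\by))$ is convex and $2G$-Lipschitz in $\ell_p$.

Let $\varrho=p/(2-p)\in[1,\infty]$. By \eqref{eq.minkowski}, the vector $(W(x_i))_i$ has $\ell_\varrho$-norm at most $2d^{2/p-1}$ for $\bx\in\X$. The triangle inequality then gives $\|\bsig^t\circ\bsig^t\|_\varrho\le3d^{2/p-1}$. Since $1/p=1/(2\varrho)+1/2$, H\"older's inequality yields
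\[
\|\bsig^t\circ\bw\|_p\le\sqrt3\,d^{1/p-1/2}\|\bw\|_2\qquad\text{for all }\bw\in\R^d.
\]
Thus $H(\bw)\triangleq F_t(\by^t+\bsig^t\circ\bw)$ is $2\sqrt3\,Gd^{1/p-1/2}$-Lipschitz in $\ell_2$.

Let $\E_t$ denote expectation given $\bs^1,\ldots,\bs^{t-1}$ and $f_1,\ldots,f_t$. By Assumption \ref{ass.adversary}, $\bs^t$ is independent of these variables. Let $F_t^\mu(\by)$ be the average of $F_t(\by+\mu\,\bsig^t\circ\bs)$ over $\bs\sim\unif(\mathbb B_1^d)$. Applying Lemma \ref{lem.akhavan} to $H$ gives
\[
\E_t[\bg^t]=\nabla F_t^\mu(\by^t),\qquad\E_t[V_t^2]\le70\cdot12\,G^2d^{2/p-1+2/p^*}=840G^2d.
\]
The function $F_t^\mu$ is convex. Both $|F_t^\mu-F_t|$ and $|f_t(\bx^{t,\pm})-F_t(\by^t)|$ are at most $G\alpha/d$. Also $|F_t(\bu^t)-f_t(\bu^t)|\le2G\alpha$. Since $d\ge3$, the regret in round $t$ is at most
\[
F_t^\mu(\by^t)-F_t^\mu(\bu^t)+3G\alpha\le\E_t\inner{\bg^t}{\by^t-\bu^t}+3G\alpha.
\]
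Summing over $t$ and taking expectations finishes the proof.
\end{proof}

The price $\lambda_k$ enters only through the gradient of the regularizer.

\begin{lemma}\label{lem.gradient}
For every $\bx\in\X$, we have $\|\nabla\psi_k(\bx)\|_{p^*}\le8\lambda_k$.
\end{lemma}
\begin{proof}
Let $|x|\le1$ and $z=z(x)$, so that $z\le d^2$. A change of variables in \eqref{eq.regularizer} gives
\[
|\phi_k'(x)|=d^{-1/p^*}\,\Gamma,\qquad\Gamma\triangleq\int_1^z\frac{v^{p-2}\,dv}{\sqrt{1+\pi_kv^{2-p}}}.
\]
Dropping the square root shows that $\Gamma\le z^{p-1}/(p-1)\le p^*z^{p-1}$. It also shows that $\Gamma\le z^{p-1}\log z\le2z^{p-1}\log d$. If $p\le3/2$ and $\pi_k>0$, then $v^{2-p}\ge\sqrt v$, and
\[
\Gamma\le z^{p-1}\left(\int_1^{\pi_k^{-2}}\frac{dv}v+\int_{\pi_k^{-2}}^\infty\frac{dv}{\sqrt{\pi_k}\,v^{5/4}}\right)=z^{p-1}\left(2\log\frac1{\pi_k}+4\right).
\]
If $p>3/2$, the first estimate already gives $\Gamma\le2z^{p-1}$. So in all cases $\Gamma\le4\lambda_kz^{p-1}$. This proves the lemma for $p=1$. For $p>1$, we use $(p-1)p^*=p$ and \eqref{eq.minkowski} to obtain
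\[
\|\nabla\psi_k(\bx)\|_{p^*}\le4\lambda_k\Big(\frac1d\sum_iz(x_i)^p\Big)^{1/p^*}\le4\lambda_k2^{p-1}\le8\lambda_k.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem.stability}
Let $\by=\by^t_{(k)}$. For every $\by'\in\X$ and $\eta>0$,
\[
\eta\inner{\bg^t}{\by-\by'}-B_{\psi_k}(\by';\by)\le6\eta^2V_t^2.
\]
\end{lemma}
\begin{proof}
If $\eta V_t>1/3$, the left side is at most $2\eta V_t\le6\eta^2V_t^2$. Assume now that $\eta V_t\le1/3$. Fix a coordinate $i$ and let $\delta=d^{-1/p}z(y_i)$. For $|x-y_i|\le\delta$ we have $z(x)\le2z(y_i)$, and hence $\phi_k''(x)\ge\phi_k''(y_i)/3$. Since $\sigma_i^t\ge\sqrt{1+\pi_kW(y_i)}$, we also have
\[
\eta|g_i^t|=\frac{\eta V_t\,d^{-1/p^*}}{\sigma_i^t}\le\frac{d^{-1/p^*}z(y_i)^{p-1}}{3\sqrt{1+\pi_kW(y_i)}}=\frac{\delta\,\phi_k''(y_i)}3.
\]
So the concave function $x\mapsto\eta g_i^t(y_i-x)-B_{\phi_k}(x;y_i)$ has nonnegative derivative at $y_i-\delta$ and nonpositive derivative at $y_i+\delta$. Its maximum over $\R$ is attained between these points. There it is at most
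\[
\eta|g_i^t|\,|x-y_i|-\frac{\phi_k''(y_i)}6(x-y_i)^2\le\frac{3\eta^2(g_i^t)^2}{2\phi_k''(y_i)}\le\frac32\eta^2V_t^2\,\frac{W(y_i)}d.
\]
The last step uses $\sqrt{1+\pi_kW(y_i)}\le(\sigma_i^t)^2$. By \eqref{eq.minkowski}, the sum over $i$ is at most $3\eta^2V_t^2$.
\end{proof}

\begin{theorem}\label{thm.upper}
Suppose Assumptions \ref{ass.geometry} and \ref{ass.adversary} hold. For every prior $\pi$, the algorithm $\A_\pi$ queries only points of $\X$ and satisfies
\[
\fR(\A_\pi,2^{k+1})=\cO\left(G\min\Big\{T,\ \sqrt{dT\,2^k\lambda(\pi_k)}\Big\}\right)\qquad\text{for all }0\le k<K.
\]
\end{theorem}
\begin{proof}
The queries are feasible by Lemma \ref{lem.estimator}, so the regret is at most $2GT$. Now fix $k$ and comparators with $\cP_{T,p}\le2^{k+1}$. The optimality condition of the mirror step and the three-point identity give
\[
\eta_k\inner{\bg^t}{\by^{t+1}_{(k)}-\bu^t}\le B_{\psi_k}(\bu^t;\by^t_{(k)})-B_{\psi_k}(\bu^t;\by^{t+1}_{(k)})-B_{\psi_k}(\by^{t+1}_{(k)};\by^t_{(k)}).
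\]
Combining this with Lemma \ref{lem.stability}, we obtain
\[
\eta_k\inner{\bg^t}{\by^t_{(k)}-\bu^t}\le B_{\psi_k}(\bu^t;\by^t_{(k)})-B_{\psi_k}(\bu^t;\by^{t+1}_{(k)})+6\eta_k^2V_t^2.
\]
By Lemma \ref{lem.gradient}, for each $\by\in\X$ the map $\bu\mapsto B_{\psi_k}(\bu;\by)$ is $16\lambda_k$-Lipschitz on $\X$. It vanishes at $\by$, so it is at most $32\lambda_k$. Summing over $t$ therefore yields
\begin{equation}\label{eq.base}
\sum_t\inner{\bg^t}{\by^t_{(k)}-\bu^t}\le\frac{16\lambda_k(2+\cP_{T,p})}{\eta_k}+6\eta_k\sum_tV_t^2.
\end{equation}
The losses of the meta learner satisfy $|\inner{\bg^t}{\by^t_{(j)}}|\le V_t$ for all $j$. Lemma \ref{lem.hedge} gives
\begin{equation}\label{eq.meta}
\sum_t\inner{\bg^t}{\by^t-\by^t_{(k)}}\le\frac{2\log(k+2)}\gamma+\frac\gamma2\sum_tV_t^2.
\end{equation}
We add \eqref{eq.base} and \eqref{eq.meta}, take expectations, and apply Lemma \ref{lem.estimator}. The expected regret is at most
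\[
(64+5040)\,G\sqrt{dT2^k\lambda_k}+\big(2\log(k+2)+420\big)G\sqrt{dT}+3G=\cO\big(G\sqrt{dT2^k\lambda_k}\big).\qedhere
\]
\end{proof}

\subsection{Examples: known and unknown path variation}
We begin with two particular priors. The corollaries below are stated under Assumptions \ref{ass.geometry} and \ref{ass.adversary}.

\begin{corollary}[Two priors]\label{cor.two}
For each $P\ge0$ there is an algorithm with $\fR(\A,P)=\cO(G\sqrt{dT(1+P)})$. There is also a single algorithm that satisfies, for all $P\ge0$,
\[
\fR(\A,P)=\cO\left(G\sqrt{dT(1+P)\min\{L,\log\log(16+P)\}}\right).
\]
\end{corollary}
\begin{proof}
If $P>2^K$, then $P>T/2$ and the bound $2GT$ suffices. Otherwise let $k\ge0$ be minimal with $P\le2^{k+1}$. Then $k<K$ and $2^k\le1+P$. For the first claim, apply Theorem \ref{thm.upper} with $\pi_k=1$. For the second, take $\pi_j=1/((j+1)(j+2))$ for all $j$. Then $\log(e/\pi_k)\le1+2\log(k+2)=\cO(\log\log(16+P))$.
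\end{proof}

\begin{corollary}[Price of parameter-freeness]\label{cor.price}
If $16\le\bar P\le T/d^3$, then
\[
\inf_\A\ \sup_{0\le P\le\bar P}\ \frac{\fR(\A,P)}{G\sqrt{dT(1+P)}}=\Theta\left(\sqrt{\min\{p^*,\ \log d,\ \log\log\bar P\}}\right).
\]
\end{corollary}
\begin{proof}
The upper bound follows from Corollary \ref{cor.two}. For the lower bound, let $N=\lfloor\log_2\bar P\rfloor$. The prior of any algorithm has $\pi_k\le1/N$ for some $k<N$. For this $k$ we have $2^{k+1}\le\bar P$ and $\log(e/\pi_k)\ge\log(eN)\ge\log\log\bar P$. Now apply Theorem \ref{thm.lower} and take $P=2^{k+1}$.
\end{proof}

The choice $\bar P=\exp(e^L)$, which is at least $e^3>16$, gives the following statement.

\begin{corollary}[Long horizons]\label{cor.long}
Let $T\ge d^3\exp(e^L)$, which holds in particular if $T\ge d^3e^d$. If an algorithm satisfies $\fR(\A,P)\le\Lambda G\sqrt{T(1+P)}$ for all $P\ge0$, then $\Lambda=\Omega(\sqrt{d\min\{p^*,\log d\}})$.
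\end{corollary}

These corollaries show how far the bounds of \citet{he2025} can be improved against adaptive adversaries.
\begin{itemize}
\item \emph{Cross-polytope.} Their Corollary 3.2 has $\Lambda=\cO(\sqrt{d\log d})$. It is stated in the $\ell_{1+1/\log d}$-norm, which is within a factor $e$ of the $\ell_1$-norm. This coefficient is optimal for $T\ge d^3e^d$. When $T$ is polynomial in $d$, Corollary \ref{cor.two} replaces $\log d$ by $\log\log d$. By Corollary \ref{cor.price}, that is optimal if $T\ge16d^4$.
\item \emph{$\ell_p$-ball.} Their Theorem 3.1 with the regularizer $\|\bx\|_p^2/2$ has $\Lambda=\cO(\sqrt{d/(p-1)})$. This is optimal when $p^*\le\log d$ and $T\ge d^3\exp(e^{p^*})$. In that range the factor $1/\sqrt{p-1}$ is needed only because $P$ is unknown.
\item \emph{Simplex.} The factor $\sqrt{\log T}$ in their Theorem 4.1 can be removed, and the queries can be kept feasible. The factor $\sqrt{\log d}$ cannot be removed when $T\ge d^3e^d$.
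\end{itemize}

\section{Oblivious Adversaries}\label{sec.oblivious}
The adversary of Section \ref{sec.lower} reacts to the learner in order to stay unnoticed over many blocks. On a single interval this is unnecessary, and the same prior gives a lower bound for losses fixed in advance.

\begin{theorem}\label{thm.oblivious}
Suppose Assumption \ref{ass.geometry} holds with $p=1$. Let $\A$ be any algorithm, and let $\pi$ be its prior. For every $0\le k<K$ there are a deterministic sequence of linear losses, an interval $\mathcal I$ of length $n=2^{K-k-1}$, and a vertex $\be_i$ such that
\[
\E\sum_{t\in\mathcal I}\left(\frac{f_t(\bx^{t,+})+f_t(\bx^{t,-})}2-f_t(\be_i)\right)=\Omega\left(G\min\Big\{n,\sqrt{dn\,\lambda(\pi_k)}\Big\}\right).
\]
\end{theorem}
\begin{proof}
There is a single group $C=\{1,\ldots,d\}$. By \eqref{eq.beta}, some $J\in\mathcal D_k$ has $\beta(J,C)\le0.16$. Let $\mathcal I=J_2$ and draw $I\sim\unif(C)$. We compare two laws for the losses \eqref{eq.loss}, both of which use pure noise outside $J_2$. Under $\QQ$, the vectors $\bl^t$ with $t\in J_2$ are independent given $I$, with density $1-\varepsilon\ell_I$ relative to $\nu^{\otimes d}$. Under $\PP$, their conditional density is $1-\varepsilon a_I^t\ell_I$.

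Under $\PP$, the chain rule, the $\chi^2$ bound and Lemma \ref{lem.projection} show that the relative entropy in Lemma \ref{lem.hidden} is at most $\varepsilon^2\E_\PP\sum_{t\in J_2}a_I^tq_I^t$. By \eqref{eq.budget}, this is at most $\lambda/25$. Let $\bar\bx^t=(\bx^{t,+}+\bx^{t,-})/2$, so that $\|\bar\bx^t\|_1\le1$. Lemma \ref{lem.hidden} with $v_i=|\bar x_i^t|$ gives
\[
\E_\PP\big[a_I^t(1-|\bar x_I^t|)\big]\ge\frac14\qquad\text{for all }t\in J_2.
\]
On the event $\{a_I^t=1\}$, all earlier indicators for $I$ in $J_2$ equal one. So the laws of $(I,\cH_{t-1})$ under $\PP$ and $\QQ$ agree on this event, and the same inequality holds under $\QQ$. The expected regret against $\be_I$ in round $t\in J_2$ under $\QQ$ is therefore
\[
\frac{G\varepsilon}7\,\E_\QQ[1-\bar x_I^t]\ge\frac{G\varepsilon}{28}.
\]
Summing over $J_2$ and using \eqref{eq.eps} with $r=1$ gives the claimed bound on average. Under $\QQ$, the index and the losses are independent of the learner's seed, so some realization achieves at least the average.
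\end{proof}

For $T\ge d^4$, there are $\Omega(\log T)$ scales with $n\ge d\log d$. A guarantee of $\Lambda G\sqrt{d|\mathcal I|}$ on all intervals thus requires $\Lambda^2=\Omega(\min\{\log d,\log\log T\})$, even against oblivious adversaries.

\begin{remark}
Theorem \ref{thm.oblivious} concerns regret on one interval. We do not claim that the lower bounds in Theorem \ref{thm.lower} and Corollaries \ref{cor.price} and \ref{cor.long} hold for dynamic regret against oblivious adversaries. In multi-armed bandits the two models are known to differ \citep{marinov2021,zhang2026}. Our upper bounds hold in both.
\end{remark}

\section{Conclusion}
Against adaptive adversaries, the dynamic regret guarantees available with two-point feedback are indexed by priors over the scales of the path variation. This description is tight up to universal constants. It holds at every scale on the simplex and the cross-polytope, and for path variations up to $T/d^3$ on the other $\ell_p$-balls with $p\le2$. The factors $\sqrt{\log d}$ and $1/\sqrt{p-1}$ in parameter-free bandit mirror descent can be avoided when the path variation is known. When it is unknown, they are necessary over long horizons.

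\appendix
\section*{Appendix: Technical Lemmas}
\setcounter{section}{1}
\setcounter{lemma}{0}

\begin{lemma}\label{lem.dv}
Let $\PP$ and $\QQ$ be probability measures, let $X$ take values in $[0,1]$, and let $\kappa>0$. Then
\[
\kappa\,\E_\PP[X]\le\KL(\PP\|\QQ)+\log\big(1+(e^\kappa-1)\E_\QQ[X]\big).
\]
\end{lemma}
\begin{proof}
The Donsker--Varadhan inequality gives $\kappa\E_\PP[X]\le\KL(\PP\|\QQ)+\log\E_\QQ[e^{\kappa X}]$. By convexity, $e^{\kappa X}\le1+(e^\kappa-1)X$.
\end{proof}

\begin{lemma}[{\citealp[Lemmas 1 and 4]{akhavan2022}}]\label{lem.akhavan}
Let $d\ge3$ and $\mu>0$, and let $H:\R^d\to\R$ be $G'$-Lipschitz in $\ell_2$. Let $H^\mu(\bw)$ be the average of $H$ over $\bw+\mu\mathbb B_1^d$. For $\bs\sim\unif(\partial\mathbb B_1^d)$, put $Z=\frac d{2\mu}(H(\mu\bs)-H(-\mu\bs))$. Then $H^\mu$ is differentiable, and
\[
\E[Z\sign(\bs)]=\nabla H^\mu(0),\qquad\E[Z^2]\le12(1+\sqrt2)^2G'^2\le70G'^2.
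\]
\end{lemma}

\begin{lemma}[{Exponential weights; see \citealp[Lemma 3.2]{he2025}}]\label{lem.hedge}
Let $\boldsymbol c^1,\ldots,\boldsymbol c^T$ be arbitrary real vectors, and let $\gamma>0$. Let $\boldsymbol\omega^t$ be probability vectors with positive entries such that $\omega_j^{t+1}\propto\omega_j^te^{-\gamma c_j^t}$. Then for every index $k$,
\[
\sum_{t=1}^T\big(\inner{\boldsymbol c^t}{\boldsymbol\omega^t}-c_k^t\big)\le\frac{\log(1/\omega_k^1)}\gamma+\frac\gamma2\sum_{t=1}^T\|\boldsymbol c^t\|_\infty^2.
\]
\end{lemma}

\begin{thebibliography}{99}
\bibitem[Agarwal et~al.(2010)]{agarwal2010} A.~Agarwal, O.~Dekel, and L.~Xiao. Optimal algorithms for online convex optimization with multi-point bandit feedback. In \emph{COLT}, 2010.

\bibitem[Akhavan et~al.(2022)]{akhavan2022} A.~Akhavan, E.~Chzhen, M.~Pontil, and A.~B. Tsybakov. A gradient estimator via L1-randomization for online zero-order optimization with two point feedback. In \emph{NeurIPS}, 2022. arXiv:2205.13910.

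\bibitem[Audibert and Bubeck(2009)]{audibert2009} J.-Y. Audibert and S.~Bubeck. Minimax policies for adversarial and stochastic bandits. In \emph{COLT}, 2009.

\bibitem[Avner et~al.(2012)]{avner2012} O.~Avner, S.~Mannor, and O.~Shamir. Decoupling exploration and exploitation in multi-armed bandits. In \emph{ICML}, 2012.

\bibitem[Daniely et~al.(2015)]{daniely2015} A.~Daniely, A.~Gonen, and S.~Shalev-Shwartz. Strongly adaptive online learning. In \emph{ICML}, 2015.

\bibitem[Drucker(2013)]{drucker2013} A.~Drucker. High-confidence predictions under adversarial uncertainty. \emph{ACM Transactions on Computation Theory}, 5(3), 2013.

\bibitem[Duchi et~al.(2015)]{duchi2015} J.~C. Duchi, M.~I. Jordan, M.~J. Wainwright, and A.~Wibisono. Optimal rates for zero-order convex optimization: The power of two function evaluations. \emph{IEEE Transactions on Information Theory}, 61(5):2788--2806, 2015.

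\bibitem[Feige et~al.(2017)]{feige2017} U.~Feige, T.~Koren, and M.~Tennenholtz. Chasing ghosts: Competing with stateful policies. \emph{SIAM Journal on Computing}, 46(1), 2017.

\bibitem[He et~al.(2025)]{he2025} C.~He, B.~Jiang, and S.~Zhang. Non-stationary bandit convex optimization: A near-optimal algorithm with two-point feedback. arXiv:2508.04654, 2025.

\bibitem[Janz et~al.(2025)]{janz2025} D.~Janz, E.-M. El~Mhamdi, and A.~Akhavan. High-probability zeroth-order online convex optimisation beyond Euclidean geometry. arXiv:2509.21484, 2025.

\bibitem[Kyle(1985)]{kyle1985} A.~S. Kyle. Continuous auctions and insider trading. \emph{Econometrica}, 53(6):1315--1335, 1985.

\bibitem[Lu et~al.(2024)]{lu2024} Z.~Lu, Q.~Zhang, X.~Chen, F.~Zhang, D.~Woodruff, and E.~Hazan. Adaptive regret for bandits made possible: Two queries suffice. In \emph{ICLR}, 2024. arXiv:2401.09278.

\bibitem[Marinov and Zimmert(2021)]{marinov2021} T.~V. Marinov and J.~Zimmert. The Pareto frontier of model selection for general contextual bandits. In \emph{NeurIPS}, 2021.

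\bibitem[Shamir(2017)]{shamir2017} O.~Shamir. An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. \emph{Journal of Machine Learning Research}, 18(52):1--11, 2017.

\bibitem[Zhang et~al.(2018)]{zhang2018} L.~Zhang, S.~Lu, and Z.-H. Zhou. Adaptive online learning in dynamic environments. In \emph{NeurIPS}, 2018.

\bibitem[Zhang(2026)]{zhang2026} M.~Zhang. Toward optimal switching regret for multi-armed bandits with oblivious adversary. arXiv:2609.13547, 2026.

\bibitem[Zhao et~al.(2021)]{zhao2021} P.~Zhao, G.~Wang, L.~Zhang, and Z.-H. Zhou. Bandit convex optimization in non-stationary environments. \emph{Journal of Machine Learning Research}, 22(125):1--45, 2021.

\bibitem[Zinkevich(2003)]{zinkevich2003} M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In \emph{ICML}, 2003.
\end{thebibliography}
\end{document}
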